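\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\xbm}{\bm{x}}
\newcommand{\zbm}{\bm{z}}
\newcommand{\wbm}{\bm{w}}
\newcommand{\ybm}{\bm{y}}
\newcommand{\kbm}{\bm{k}}
\newcommand{\Kbm}{\bm{K}}
\newcommand{\Ibm}{\bm{I}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UCB}{\mathrm{UCB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Discretization-Free Proof of the Tightened Regret Bound\\ for Stopping Bayesian Optimization}
\author{Claude}
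\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) can be stopped with an optimality guarantee once a computable bound on its instantaneous regret falls below a tolerance. Wang, Wang and Wei recently obtained a tightened bound of this kind for the Gaussian process upper confidence bound algorithm (GP-UCB), using a family of discretizations of the domain. We prove their theorem, with the same assumptions and constants, by one application of Markov's inequality. If the maximum of a Lipschitz function on a convex set exceeds a level by a margin, then the function exceeds that level on a shrunken copy of the whole set. The expected volume above the level, on the other hand, is bounded by a one-dimensional Gaussian tail. No discretization or covering estimate is needed, and the complete proof takes less than a page.
\end{abstract}

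\section{Introduction}

Bayesian optimization (BO) addresses the problem
\begin{equation}\label{eqn:opt-prob}
  \underset{\xbm\in D}{\text{maximize}}\quad f(\xbm),\qquad D\subset\Rbb^d,
\end{equation}
when $f$ is accessible only through costly and noisy evaluations. It fits a Gaussian process (GP) to the data and uses the fit to pick the next sample. Because every sample has a price, one would like to stop as soon as the current point can be certified to be nearly optimal. \citet{wilson2024} estimates the posterior probability of this event by simulation. \citet{www2026} instead test an explicit upper bound on the instantaneous regret of GP-UCB. Their main result, Theorem~3.6 of that paper, states that this bound holds at all iterations with probability at least $1-\delta$. It refines the bound of \citet{srinivas2010}.

The only earlier proof of this theorem that we know is the original one, which follows the discretization method of \citet{srinivas2010}. It builds a finite net in $D$ at each iteration, makes confidence bounds simultaneous over the net, and moves the maximizer to its nearest net point. Nets remain the usual tool on continuous domains in the Bayesian setting, both for regret bounds \citep{takeno2024,sugiura2026} and for certificates of optimality \citep{kubler2026}. \citet{roy2026} avoid discretization for a different problem, the expected regret of Thompson sampling in the frequentist setting.

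We replace the net by a volume computation. The device of shrinking a convex set toward an optimizer comes from the analysis of universal portfolios by \citet{blum1999}; see also \citet{hazan2007}. The closest earlier argument is Lemma~8 of \citet{bubeck2016}, which uses volume to pass from pointwise to uniform tail bounds for a random Lipschitz function in bandit convex optimization. Our observation is that this device gives the theorem of \citet{www2026} directly and loses nothing in the constants, which matters because the constants decide when the algorithm stops. The contributions are the following.
\begin{itemize}[nosep]
\item We prove the theorem at full strength by exhibiting a nonnegative random variable that has mean at most $\delta$ and is at least $1$ whenever the regret bound fails.
\item The proof is self-contained. Beyond the GP posterior formulas, it uses only the scaling of volume, Tonelli's theorem, and the Cauchy--Schwarz and Markov inequalities.
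\end{itemize}

\section{Background}\label{se:background}

\subsection{Gaussian Processes}

At iteration $t\in\Nbb=\{1,2,\dots\}$, a point $\xbm_t\in D$ is chosen from the past data and $y_t=f(\xbm_t)+\xi_t$ is observed. Let $\mathcal F_t$ be the $\sigma$-field generated by $(\xbm_i,y_i)_{i\le t}$. Under the prior $GP(0,k)$ and independent $\mathcal N(0,\sigma^2)$ noise, the law of $f(\xbm)$ given $\mathcal F_t$ is normal, with mean and variance
\begin{equation}\label{eqn:posterior}
\begin{aligned}
 \mu_t(\xbm)&=\kbm_t(\xbm)^\top(\Kbm_t+\sigma^2\Ibm)^{-1}\ybm_{1:t},\\
 \sigma_t^2(\xbm)&=k(\xbm,\xbm)-\kbm_t(\xbm)^\top(\Kbm_t+\sigma^2\Ibm)^{-1}\kbm_t(\xbm).
\end{aligned}
\end{equation}
Here $\kbm_t(\xbm)=[k(\xbm_i,\xbm)]_{i\le t}$, $\Kbm_t=[k(\xbm_i,\xbm_j)]_{i,j\le t}$ and $\ybm_{1:t}=[y_i]_{i\le t}$, and $t=0$ gives the prior. These standard formulas apply to a fixed $\xbm$ and to an $\mathcal F_t$-measurable one \citep{srinivas2010}.

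\subsection{Acquisition Function}

GP-UCB takes $\xbm_t$ to be an $\mathcal F_{t-1}$-measurable maximizer over $D$ of
\[
 \UCB_t(\xbm)=\mu_{t-1}(\xbm)+\beta_t^{1/2}\sigma_{t-1}(\xbm),
\]
where $\beta_t\ge0$ is a prescribed sequence. Its instantaneous regret is $r_t=f(\xbm^*)-f(\xbm_t)$, where $\xbm^*$ solves~\eqref{eqn:opt-prob}.

\subsection{Analytic Settings}

We work under the hypotheses of \citet{www2026}.

\begin{assumption}\label{assp:bayesian}
The nonempty set $D\subseteq[0,r]^d$, with $r>0$, is compact and convex, and $f\sim GP(0,k)$ with $k(\xbm,\xbm)=1$, so that $|k|\le1$. There are $a,b>0$ such that, for every $L>0$,
\[
 \Pbb\{f\text{ is not $L$-Lipschitz on $D$ in the $1$-norm}\}\le da\,e^{-L^2/b^2}.
\]
The noise variables $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.
\end{assumption}

In particular, $f$ is almost surely continuous. Hence $\xbm^*$ exists, and $f(\xbm)$ is jointly measurable in $\xbm$ and the outcome. We write $\Phi$ for the standard normal distribution function and put $\pi_t=\pi^2t^2/6$, so that $\sum_t1/\pi_t=1$.

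Let $\nu$ be the uniform probability measure on $D$, taken within the affine hull of $D$, whose dimension we call $m\le d$. For $\zbm\in D$ and $\lambda\in(0,1]$, convexity and the scaling of volume give
\begin{equation}\label{eqn:shrink}
 (1-\lambda)\zbm+\lambda D\subseteq D,\qquad
 \nu\bigl((1-\lambda)\zbm+\lambda D\bigr)=\lambda^m\ge\lambda^d .
\end{equation}

\section{Stopping Criteria}\label{se:stopping}

Suppose that $B_t$ can be computed from the data and that $r_t\le B_t$ for all $t$ with probability at least $1-\delta$. Given $\epsilon>0$, stop at the first $t$ with $B_t\le\epsilon$ and return $\xbm_t$. The probability of returning a point with regret above $\epsilon$ is then at most $\delta$. The task is therefore to establish the bound $B_t$.

\subsection{The Tightened Instantaneous Regret Bound for GP-UCB}

The bound involves the two quantities
\[
 c_1(t)=\sigma_{t-1}(\xbm_t),\qquad c_2(t)=\frac{\sigma}{\sqrt{t+\sigma^2}} .
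\]
The second is a known lower bound on the posterior standard deviation \citep{wang2014,takeno2024}.

\begin{lemma}\label{lem:floor}
Under Assumption~\ref{assp:bayesian}, $\sigma_{t-1}(\xbm)\ge c_2(t)$ for all $\xbm\in D$ and $t\in\Nbb$.
\end{lemma}

\citet{www2026} quote this fact. Appendix~\ref{se:proofs} includes a short proof, which is a scalar form of the Schur complement argument found, for example, in \citet[Lemma~5.4]{wxwn2026}.

\paragraph{Optimization Subproblem Formulation}
Fix $\delta\in(0,1)$ and $n_L>1$. As in the original construction, $n_Lda/\delta>1$ is needed for the logarithm below to be positive. For $s_t>0$, put
\begin{equation}\label{eqn:LN}
 L=b\sqrt{\log(n_Lda/\delta)},\qquad N_t=(rdL\,t^{s_t})^d+1 .
\end{equation}
The parameters of the bound are obtained from the problem
\begin{equation}\label{eqn:subproblem}
\begin{aligned}
 \min_{n_{\eta,t},\,n_{\alpha,t},\,s_t}\quad&\eta_t^{1/2}c_1(t)+\alpha_t^{1/2}c_2(t)+t^{-s_t}\\
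 \text{s.t.}\quad
 &1/n_{\eta,t}+1/n_{\alpha,t}\le\delta(1-1/n_L),\\
 &\pi_tn_{\eta,t}\bigl(1-\Phi(\eta_t^{1/2})\bigr)=1,\qquad
  \pi_tn_{\alpha,t}N_t\bigl(1-\Phi(\alpha_t^{1/2})\bigr)=1,\\
 &0<\alpha_t\le\beta_t,\qquad \eta_t,s_t>0,\qquad n_{\eta,t},n_{\alpha,t}>1 .
\end{aligned}
\end{equation}
This is the subproblem of \citet{www2026}. They write $|\mathbb D_t|$ for $N_t$, since in their proof it represents the size of a net. Here it is only a number.

\begin{theorem}[{\citealp[Theorem~3.6]{www2026}}]\label{thm:main}
Let Assumption~\ref{assp:bayesian} hold. For each $t$, take an $\mathcal F_{t-1}$-measurable solution of~\eqref{eqn:subproblem}, or more generally any $\mathcal F_{t-1}$-measurable feasible point. With probability at least $1-\delta$, GP-UCB satisfies
\begin{equation}\label{eqn:bound}
 r_t\le B_t:=(\beta_t^{1/2}+\eta_t^{1/2})\,\sigma_{t-1}(\xbm_t)
 -(\beta_t^{1/2}-\alpha_t^{1/2})\,\frac{\sigma}{\sqrt{t+\sigma^2}}+\frac1{t^{s_t}}
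 \qquad\text{for all }t\in\Nbb .
\end{equation}
This holds for any sequence $\beta_t$, and in particular for the choice in the original statement,
\[
 \beta_t=2\log(4\pi_t/\delta)+2d\log\bigl(dt^2br\sqrt{\log(4da/\delta)}\bigr).
\]
\end{theorem}

Appendix~\ref{se:proofs} contains the complete proof.

\paragraph{Summary of Proof Techniques}
\begin{enumerate}[nosep,leftmargin=*]
\item We compare $f$ with a single level $u_t$ that is known at time $t-1$, and measure the set on which $f$ exceeds it. The expected volume of this set depends only on the law of $f$ at one fixed point at a time. Confidence bounds that hold simultaneously at many points are never needed.
\item We read $1/N_t$ as the relative volume of a copy of $D$ shrunk toward $\xbm^*$. This copy lies in $D$ by convexity, and its scale can be any real number in $(0,1]$, so nothing has to be rounded or projected.
\item We keep from \citet{www2026} the one-sided Gaussian tails, the use of Lemma~\ref{lem:floor}, and the division of $\delta$, all of which are built into the statement.
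\end{enumerate}

\paragraph{Sketch of Proof}
Write $B_t=u_t-\ell_t+t^{-s_t}$, where $\ell_t$ is a lower confidence bound for $f(\xbm_t)$. If~\eqref{eqn:bound} fails at $t$, then $f$ is not $L$-Lipschitz, or $f(\xbm_t)<\ell_t$, or $f>u_t$ on at least a fraction $1/N_t$ of $D$. Add up the indicators of the first two events and the scaled volumes $N_t\,\nu\{f>u_t\}$. The constraints in~\eqref{eqn:subproblem} bound the mean of this sum by $\delta$.

\begin{remark}[Comparison with the discretization proof]
The net, the nearest-point map, and the three lemmas about them \citep[Lemmas~B.6, B.8 and~B.9]{www2026} are replaced by~\eqref{eqn:shrink} and one use of the Lipschitz condition. Two further steps of a complete net argument also disappear. First, a net of radius $h=t^{-s_t}/L$ must lie inside $D$ and have at most $(rd/h)^d+1$ points. A grid in the cube need not lie in $D$, and the usual covering estimate $\lceil rd/h\rceil^d$ \citep[e.g.,][Appendix~C]{sugiura2026} can exceed that count, so an additional construction is required. Second, the optimized $s_t$ depends on the data, so the net is random and must be chosen measurably from the history. In our proof, the same measure $\nu$ serves every iteration and every history.
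\end{remark}

\begin{remark}[Other forms of the bound]
The proof uses the formula for $N_t$ only through $N_t\ge\max\{1,(rdL\,t^{s_t})^d\}$. It therefore also covers the convention $N_t=\lceil(rdL\,t^{s_t})^d\rceil$. Keeping one term of the sum over $t$ in~\eqref{eqn:W} gives the single-iteration bound of \citet[Lemma~3.3]{www2026}. Iterations at which no bound is claimed, such as those of an initial design, are left out of the sum.
\end{remark}

\section{Scope and Limitations}

The bound~\eqref{eqn:bound} and the associated stopping criterion are due to \citet{www2026}; our contribution is the proof. As in their theorem, the prior must be correctly specified. Convexity of $D$ enters only through~\eqref{eqn:shrink}, and a nonconvex domain would need another lower bound on the volume near $\xbm^*$. The algorithm and the stopping test are unchanged, so we report no experiments.

\section{Conclusions}

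The tightened instantaneous regret bound for GP-UCB follows from a first-moment estimate for the volume of a superlevel set. The quantity that counted net points in the original analysis appears as an inverse volume fraction, and the theorem is recovered with its exact constants and without discretizing the domain.

{\small
\begin{thebibliography}{99}

\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Bubeck et~al.(2016)]{bubeck2016}
S.~Bubeck, R.~Eldan, and Y.~T. Lee.
Kernel-based methods for bandit convex optimization.
arXiv:1607.03084, 2016.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[K\"ubler(2026)]{kubler2026}
F.~K\"ubler.
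Bayesian optimization on the equilibrium manifold.
arXiv:2606.29299, 2026.

\bibitem[Roy et~al.(2026)]{roy2026}
S.~Roy, P.~Jaiswal, A.~Bhattacharya, D.~Pati, and B.~K. Mallick.
Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors.
arXiv:2602.14472, 2026.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Sugiura et~al.(2026)]{sugiura2026}
S.~Sugiura, I.~Takeuchi, and S.~Takeno.
Randomized kriging believer for parallel Bayesian optimization with regret bounds.
arXiv:2603.01470, 2026.

\bibitem[Takeno et~al.(2024)]{takeno2024}
S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi.
Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds.
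In \emph{International Conference on Machine Learning}, 2024. arXiv:2311.03760.

\bibitem[Wang et~al.(2026a)]{www2026}
H.~Wang, J.~Wang, and Q.~Wei.
Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization.
arXiv:2605.22561, 2026.

\bibitem[Wang et~al.(2026b)]{wxwn2026}
S.~Wang, J.~Xia, H.~Wang, and S.~H. Ng.
Principled design of expected improvement for continuous simulation optimization.
arXiv:2610.18434, 2026.

\bibitem[Wang and de~Freitas(2014)]{wang2014}
Z.~Wang and N.~de~Freitas.
Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters.
arXiv:1406.7758, 2014.

\bibitem[Wilson(2024)]{wilson2024}
J.~T. Wilson.
Stopping Bayesian optimization with probabilistic regret bounds.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\end{thebibliography}
}

\clearpage
\appendix

\section{Proofs of Section~\ref{se:stopping}}\label{se:proofs}

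\begin{proof}[Proof of Lemma~\ref{lem:floor}]
For $t=1$ we have $\sigma_0(\xbm)=1$. For $t>1$, let $\wbm=(\Kbm_{t-1}+\sigma^2\Ibm)^{-1}\kbm_{t-1}(\xbm)$ and $q=\wbm^\top\kbm_{t-1}(\xbm)=1-\sigma_{t-1}^2(\xbm)$. The Cauchy--Schwarz inequality for the covariance $k$ gives $q^2\le k(\xbm,\xbm)\,\wbm^\top\Kbm_{t-1}\wbm$. The Euclidean one gives $q^2\le t\|\wbm\|_2^2$, because $|k|\le1$. Hence
\[
 q=\wbm^\top\Kbm_{t-1}\wbm+\sigma^2\|\wbm\|_2^2\ge q^2(1+\sigma^2/t).
\]
Thus $q\le t/(t+\sigma^2)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the $\mathcal F_{t-1}$-measurable levels
\[
 u_t=\UCB_t(\xbm_t)-(\beta_t^{1/2}-\alpha_t^{1/2})\,c_2(t),\qquad
 \ell_t=\mu_{t-1}(\xbm_t)-\eta_t^{1/2}\sigma_{t-1}(\xbm_t),
\]
so that $B_t=u_t-\ell_t+t^{-s_t}$. With $L$ and $N_t$ as in~\eqref{eqn:LN}, let
\begin{equation}\label{eqn:W}
 W=\one\{f\text{ is not $L$-Lipschitz}\}
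 +\sum_{t\ge1}\Bigl(\one\{f(\xbm_t)<\ell_t\}+N_t\,\nu\{\xbm\in D:f(\xbm)>u_t\}\Bigr).
\end{equation}
We show that $\Ebb W\le\delta$, and that $W\ge1$ whenever~\eqref{eqn:bound} fails. The theorem then follows from Markov's inequality, $\Pbb\{W\ge1\}\le\Ebb W$.

\medskip\noindent\emph{The mean of $W$ is at most $\delta$.}
Since $\xbm_t$ maximizes $\UCB_t$ and $\alpha_t\le\beta_t$, Lemma~\ref{lem:floor} gives, for every $\xbm\in D$,
\[
 u_t\ge\UCB_t(\xbm)-(\beta_t^{1/2}-\alpha_t^{1/2})\,\sigma_{t-1}(\xbm)
 =\mu_{t-1}(\xbm)+\alpha_t^{1/2}\sigma_{t-1}(\xbm).
\]
By the normality of the posterior and the constraints in~\eqref{eqn:subproblem}, each fixed $\xbm\in D$ therefore satisfies
\begin{align*}
 \Ebb\bigl[\one\{f(\xbm_t)<\ell_t\}+N_t\one\{f(\xbm)>u_t\}\bigm|\mathcal F_{t-1}\bigr]
 &\le\bigl(1-\Phi(\eta_t^{1/2})\bigr)+N_t\bigl(1-\Phi(\alpha_t^{1/2})\bigr)\\
 &=\frac1{\pi_t}\Bigl(\frac1{n_{\eta,t}}+\frac1{n_{\alpha,t}}\Bigr)
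 \le\frac{\delta(1-1/n_L)}{\pi_t}.
\end{align*}
Take expectations and integrate over $\xbm$ with respect to $\nu$. By Tonelli's theorem, the $t$-th summand in~\eqref{eqn:W} has mean at most $\delta(1-1/n_L)/\pi_t$. The first term of~\eqref{eqn:W} has mean at most $da\,e^{-L^2/b^2}=\delta/n_L$. Since $\sum_t1/\pi_t=1$, we obtain $\Ebb W\le\delta$.

\medskip\noindent\emph{A failure forces $W\ge1$.}
Suppose that $r_t>B_t$ for some $t$. We may assume that $f$ is $L$-Lipschitz and $f(\xbm_t)\ge\ell_t$, as otherwise an indicator in~\eqref{eqn:W} equals $1$. Then $f(\xbm^*)>u_t+t^{-s_t}$. Put $\lambda=N_t^{-1/d}$, so that $\lambda\le1$ and $\lambda rdL\le t^{-s_t}$ by~\eqref{eqn:LN}. Every $\xbm\in D$ has $\|\xbm-\xbm^*\|_1\le rd$, and so
\[
 f\bigl((1-\lambda)\xbm^*+\lambda\xbm\bigr)\ge f(\xbm^*)-\lambda rdL>u_t .
\]
Thus $f>u_t$ on $(1-\lambda)\xbm^*+\lambda D$. By~\eqref{eqn:shrink}, $W\ge N_t\,\nu\{f>u_t\}\ge N_t\lambda^d=1$.
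\end{proof}

\end{document}
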